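# A Quasi-Polynomial Approximation Scheme for Planar Multidimensional Assignment with Any Number of Point Sets and Errors of Bounded Sixth Moment

Claude

*Autonomous unpublished manuscript*

## Abstract

Given k sets of n points, the k-dimensional assignment problem minimizing the sum of squared errors asks for n disjoint cliques, each with one point from every set, whose total sum of squared pairwise distances is least. Kuroki and Matsui proved it NP-hard for three sets in the plane and gave a constant-factor approximation algorithm.

We give an approximation scheme in the plane, with k unrestricted, under a moment condition. Call an assignment κ-regular if the $L^6$ average of the distances from points to their clique centroids is at most κ times the $L^2$ average. For fixed κ and ε, a deterministic quasi-polynomial time algorithm finds an assignment whose weight is at most 1+ε times that of every κ-regular assignment. The main step shows that near-optimal centers for all k sets can be computed from polylogarithmically many of them. In three-dimensional space, the same guarantee is NP-hard to achieve for some constants κ and ε, already when k = 3.

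**Key words:** multidimensional assignment problem, approximation scheme, Wasserstein barycenter, electrical flow, planar separator, data association problem

## 1. Introduction

Let $V_1,\dots,V_k\subseteq\mathbb Q^d$ have n points each, and put $N=nk$. A *clique* contains one point of every $V_j$, and an *assignment* $\mathcal Q$ is a partition of the N points into cliques. Its weight $w(\mathcal Q)$ is the sum of the squared distances over all pairs in a common clique. Writing $c(v)$ for the centroid of the clique of v, we set

$$\sigma_p(\mathcal Q)=\Big(\frac1N\sum_v|v-c(v)|^p\Big)^{1/p},\qquad\text{so that}\qquad w(\mathcal Q)=k^2n\,\sigma_2(\mathcal Q)^2 .$$

We call $\mathcal Q$ *κ-regular* if $\sigma_6(\mathcal Q)\le\kappa\,\sigma_2(\mathcal Q)$. This prevents a tiny fraction of the points from carrying most of the weight. It does not restrict the density of the points or the shape of the region they occupy.

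In this paper, we treat $d=2$ with k as part of the input. For fixed κ and ε, we find an assignment of weight at most $(1+\varepsilon)w(\mathcal Q)$ for every κ-regular $\mathcal Q$ (Theorem 12). The running time is $2^{(\log N)^C}$ times a polynomial in the input size, where C depends only on κ and ε. This is a $(1+\varepsilon)$-approximation whenever some optimal assignment is κ-regular. We also show that the result does not extend to $d=3$ unless NP has quasi-polynomial time algorithms (Appendix B). We obtain neither a polynomial running time nor a $(1+\varepsilon)$ guarantee against irregular assignments.

Bandelt, Crama and Spieksma [4] obtained the ratio $4-6/k$ in every dimension. Kuroki and Matsui [13] improved it to $5/2-3/k$ and proved NP-hardness for $k=3$, $d=2$; see also [7]. Using the best $V_j$ as the list of centers gives the ratio 2 (cf. [15]). The fractional version is the Wasserstein barycenter problem, which is polynomially solvable in fixed dimension [1] and has an approximation scheme in general [19]. Its optimum can be strictly smaller than ours, even in the plane [11]. Coresets for the integral problem [10] reduce k to a number that still grows polynomially with n. For tours with revisits under squared distances, de Berg et al. [6] found a similar contrast between two and three dimensions.

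Separator-based schemes, such as [2, 8], guess what crosses each separator. For our problem such a guess describes k flows, so the running time becomes exponential in k. We avoid this by optimizing over a sample of the sets. The danger is overfitting, since we choose n centers after seeing only polylogarithmically many sets. We exclude it by showing that the partner of each center can be predicted well enough from polylogarithmically many other centers. The argument combines the localization of electrical flows [18], an energy increment in the style of [12], and a mutual information bound of the kind used in [20].

The problem is motivated by data association, where k is the number of sensors or scans. Appendix A checks that the true assignment in the Gaussian model of [13] is 2-regular with high probability. The optimal assignments of the yes-instances in their NP-hardness proof are 2-regular too.

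## 2. Formulation and Relaxation

In this section, we move the points to a grid and replace the matching constraints by a quadratic penalty. We fix $\kappa\ge1$ and a sufficiently small $\varepsilon>0$. In error bounds, $\mathrm O(\cdot)$ hides absolute constants. The word "constant", and the constants in running times, may depend on κ and ε.

### 2.1. Grid Instances

Compute an assignment $\mathcal Q_0$ by the 4-approximation algorithm of [4]. If its weight is zero, we are done. Otherwise, rescale so that $2/\varepsilon\le\sigma_2(\mathcal Q_0)\le4/\varepsilon$. Every assignment then has $\sigma_2\ge1/\varepsilon$.

For the analysis, fix a κ-regular assignment $\mathcal Q^*$. We may assume $\sigma_2(\mathcal Q^*)\le4/\varepsilon$, since otherwise $\mathcal Q_0$ is better. It suffices to find an assignment with

$$\sigma_2\le\sigma_2(\mathcal Q^*)+\mathrm O(1).\tag{1}$$

Round the points to $\mathbb Z^2$, allowing repetitions. This changes $\sigma_2$ and $\sigma_6$ of each assignment by at most 2. Next, shrink to $\lceil\sqrt N/\varepsilon^2\rceil$ every longer gap between consecutive x-coordinates or y-coordinates. An assignment with a clique spanning such a gap has $\sigma_2\ge1/(2\varepsilon^2)$ both before and after shrinking, and the other assignments are unaffected. We may therefore assume that all points lie in $\Omega=\{1,\dots,\Delta\}^2$, where $\Delta\ge N$ is polynomial in N.

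In this instance, put $\sigma^*=\sigma_2(\mathcal Q^*)$ and $M=\lceil4\kappa/\varepsilon\rceil+2$, so that $\sigma^*\le\sigma_6(\mathcal Q^*)\le M$. One of the sets, called the *hub* U, satisfies $\sum_{u\in U}|u-c(u)|^6\le nM^6$. The algorithm will try every set, so we assume $U=V_1$. Let $v_j(u)\in V_j$ be the partner of u in $\mathcal Q^*$. Minkowski's inequality gives

$$\frac1N\sum_{j}\sum_{u\in U}|v_j(u)-u|^6\le(2M)^6.\tag{2}$$

Let $\mu_j$ be the counting measure of $V_j$. For measures of mass n, let $W(\cdot,\cdot)^2$ be the minimum cost of transport under squared distance; W is a metric. For a list of centers $c=(c_u)_{u\in U}$ with counting measure $\nu_c$, define

$$\operatorname{val}(c)=\Big(\frac1N\sum_jW(\nu_c,\mu_j)^2\Big)^{1/2}.$$

Matching each $V_j$ to the centers by the Hungarian method yields an assignment with $\sigma_2\le\operatorname{val}(c)$.

### 2.2. An Electrical Network

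For $u\in U$, let $\rho_u$ be the probability distribution on Ω with $\rho_u(z)$ proportional to $1/\lceil(1+\|z-u\|_1)^{9/2}\rceil$. Its normalizing factor lies between two positive absolute constants, and its second moment about u is O(1). Hence $\rho=\sum_u\rho_u$ satisfies $W(\mu_1,\rho)=\mathrm O(\sqrt n)$.

Regard Ω as a grid graph. For an edge $e=zz'$, put $\rho(e)=\min\{\rho(z),\rho(z')\}$, and define $\rho_u(e)$ likewise. The *energy* of a flow f is

$$\|f\|^2=\sum_e f(e)^2/\rho(e),$$

and $\operatorname{div}f$ is its net outflow. Since $\rho(e)\ge\sum_u\rho_u(e)$, the Cauchy–Schwarz inequality gives

$$\Big\|\sum_uf_u\Big\|^2\le\sum_u\sum_e f_u(e)^2/\rho_u(e).\tag{3}$$

Let $J_{u,a}$ be the unit flow from u to a that goes first horizontally and then vertically. Its contribution to the right side of (3) is

$$\sum_eJ_{u,a}(e)^2/\rho_u(e)=\mathrm O(|a-u|^{11/2}).\tag{4}$$

### 2.3. Quadratic Relaxation

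Put $\Theta=M^4$, and let g be a sufficiently large absolute multiple of $M^{20}$. The *gate* of u is $D(u)=\{a\in\Omega:\|a-u\|_\infty\le g\}$. It has at most $q=(2g+1)^2$ points.

From now on, centers satisfy $c_u\in D(u)$. A *choice* $x=(x_u)_{u\in U}$ gives a probability distribution $x_u$ on each gate, which proposes a location for the partner of u. It is *integral* if every $x_u$ is a point mass. Define

$$\nu_x=\sum_ux_u,\qquad Jx=\sum_{u,a}x_u(a)J_{u,a},\qquad\operatorname{cost}(c,x)=\sum_{u,a}x_u(a)|a-c_u|^2 .$$

The failure of x to match $V_j$ is measured by

$$\Pi_j(x)=\min\{\|f\|^2:\operatorname{div}f=\nu_x-\mu_j\}.$$

For indices $j_1,\dots,j_t$, not necessarily distinct, the sampled problem is

$$\begin{aligned}\text{SUB}(j_1,\dots,j_t):\ \text{min. }&\frac1t\sum_{i=1}^t\big(\operatorname{cost}(c,x^i)+\Theta\,\Pi_{j_i}(x^i)\big)\\ \text{s. t. }&c_u\in D(u)\quad(\forall u\in U),\qquad x^1,\dots,x^t\text{ are integral choices.}\end{aligned}$$

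The next two lemmas connect this objective to the original one. We write $\mathrm E_j$ for the average over $j=1,\dots,k$.

**Lemma 1.** *There are centers $c^*$, integral choices $x_j^*$ and flows $f_j^*$ with $\operatorname{div}f_j^*=\mu_1-\mu_j$ such that*

$$\mathrm E_j\operatorname{cost}(c^*,x_j^*)\le n(\sigma^*+\mathrm O(1))^2,\qquad\Theta\,\mathrm E_j\|f_j^*-Jx_j^*\|^2\le n,\qquad\mathrm E_j\|f_j^*\|^2=\mathrm O(M^6n).$$

*Proof.* Let $c_u^*$ be the centroid $c(u)$ rounded to Ω if this point lies in $D(u)$, and u otherwise. Let $x_j^*$ propose $v_j(u)$ if it lies in $D(u)$, and u otherwise. By (2) and the choice of the hub, the mean squared displacement of the centers and of the partners is $\mathrm O(1+M^6/g^4)=\mathrm O(1)$. Minkowski's inequality gives the first bound.

Put $f_j^*=\sum_uJ_{u,v_j(u)}$. The third bound follows from (2)–(4). The flow $f_j^*-Jx_j^*$ consists only of paths with $|v_j(u)-u|>g$. Its average energy is therefore $\mathrm O(g^{-1/2}M^6n)$, which is at most $n/\Theta$. □

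**Lemma 2.** *If*

$$\mathrm E_j\min_x\Big(\operatorname{cost}(c,x)+\frac\Theta2\Pi_j(x)\Big)\le nS^2,$$

*where x ranges over all choices, then $\operatorname{val}(c)\le S+\mathrm O(1+S/M)$.*

*Proof.* Fix j and a minimizing x. Write $\nu=\nu_x$ and $\mu=\mu_j$, and let f attain $\Pi_j(x)$. With $\eta=M^{-2}$, put $\nu'=(1-\eta)\nu+\eta\rho$ and $\mu'=(1-\eta)\mu+\eta\rho$.

Spread the mass at each grid point uniformly over the unit square centered there. This moves each measure by $\mathrm O(\sqrt n)$ in W. Extend f to a vector field $\hat f$ by interpolating linearly, in each square, between the flows through opposite sides. The divergence of $\hat f$ is the spread version of $\nu-\mu$, and $\int|\hat f|^2/\rho\le\|f\|^2$.

The linear interpolation from $\nu'$ to $\mu'$ has density at least $\eta\rho$ and momentum $(1-\eta)\hat f$. By the Benamou–Brenier formula [5], the squared transport distance is at most the integral of squared momentum divided by density (compare [17]). Hence

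$$W(\nu',\mu')\le M\sqrt{\Pi_j(x)}+\mathrm O(\sqrt n).$$

We also have $W(\mu,\mu')\le W(\mu,\rho)/M$ and $W(\nu,\nu')\le(W(\nu,\mu)+W(\mu,\rho))/M$. Since $M\ge2$, it follows that

$$W(\nu_c,\mu_j)\le\sqrt{\operatorname{cost}(c,x)}+\frac4MW(\mu_j,\rho)+2M\sqrt{\Pi_j(x)}+\mathrm O(\sqrt n).$$

Take root mean squares over j. The first term gives at most $S\sqrt n$. The second gives $\mathrm O(\sqrt n)$ by (2). The third gives $\mathrm O(S\sqrt n/M)$, because $\mathrm E_j\Pi_j\le2nS^2/M^4$. □

## 3. Sampling the Point Sets

In this section, we prove that centers fitted to a small sample serve all k sets. For a matrix A, we write $|A|$ for its entrywise absolute value.

**Proposition 3** (Schild–Rao–Srivastava [18])**.** *Consider a connected graph on h vertices with incidence matrix B and diagonal matrix C of positive conductances. Its transfer impedance matrix $P=C^{1/2}B(B^\top CB)^+B^\top C^{1/2}$ satisfies $\|\,|P|\,\|=\mathrm O(\log^2h)$ in the spectral norm.*

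**Proposition 4.** *There is a constant $C_0$ for which the following holds when $t\ge C_0(\log\Delta)^{C_0}$. Let $j_1,\dots,j_t$ be independent and uniform in $\{1,\dots,k\}$. Let $(c,x^1,\dots,x^t)$ be a feasible solution of $\mathrm{SUB}(j_1,\dots,j_t)$, depending arbitrarily on the sample, with objective value z. Then*

$$\mathrm E\Big[\mathrm E_j\min_x\Big(\operatorname{cost}(c,x)+\frac\Theta2\Pi_j(x)\Big)\Big]\le\mathrm E[z]+n .$$

*Proof.* We first write the penalty as a quadratic function. Then we replace the given choices by ones that depend on few centers. Lastly, we apply these choices to a fresh index.

*The penalty.* Use the coordinates $f(e)/\sqrt{\rho(e)}$ for flows, so that energy is the squared Euclidean norm. The matrix P of Proposition 3, for the conductances $\rho(e)$, is the orthogonal projection whose kern is the space of circulations. Let $F_j$ be the flow of least energy with divergence $\mu_1-\mu_j$. Then

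$$\Pi_j(x)=\|P(Jx-F_j)\|^2=x^\top Kx-2b_j^\top x+\|F_j\|^2,\tag{5}$$

where $K=J^\top PJ$ and $b_j=J^\top F_j$.

Each gate has a constant number of edges, and $\rho_u$ is at least a positive constant on them. Thus (3) shows that $\beta=\|\,|J|\,\|$ is bounded by a constant. Consequently, $\|\,|K|\,\|\le\Lambda$, where Λ is a constant times $\log^2\Delta$. Moreover,

$$\|Kx-b_j\|\le\beta\sqrt{\Pi_j(x)}.\tag{6}$$

*Choices that see few centers.* Take ι uniformly from $\{1,\dots,t\}$, independently of the sample, and put $Z=j_\iota$ and $y=x^\iota$. We construct deterministic sets $\{u\}=A_u^0\subseteq A_u^1\subseteq\cdots\subseteq U$ and define

$$y_u^s=\mathrm E\big[y_u\mid Z,\ c|_{A_u^s}\big].$$

Each $y^s$ is a choice. Since $u\in A_u^s$,

$$\mathrm E\operatorname{cost}(c,y^s)=\mathrm E\operatorname{cost}(c,y).\tag{7}$$

For each u, the sequence $y_u^s$ is a martingale with norm at most 1. Therefore $\mathrm E\|y^s-y\|^2\le n$, and the numbers $d_s=\mathrm E\|y^{s+1}-y^s\|^2$ sum to at most n.

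Put $\zeta=1/(8\Theta)$ and $p=\lceil\Lambda^2q/\zeta^2\rceil$. Given the sets $A_u^s$, there is a fixed matrix $K'$ with at most p nonzero entries per row such that

$$\mathrm E\|(K-K')y^s\|^2\le\zeta^2n.\tag{8}$$

To see this, consider a row of K with $\ell_1$ norm $r>0$. Draw p of its entries independently, with probabilities proportional to their absolute values. For each draw, add $r/p$ with the sign of the entry at that position of $K'$. On any vector with coordinates in $[0,1]$, this gives an unbiased estimate with variance at most $r^2/p$. The sum of $r^2$ over all rows is $\|\,|K|\mathbf 1\|^2\le\Lambda^2qn$, so some outcome satisfies (8).

Let $A_u^{s+1}$ be the union of $A_u^s$ and all $A_{u'}^s$ for which $K'$ has a nonzero entry in a row of u and a column of $u'$. The u-block of $K'y^s-b_Z$ is then determined by Z and $c|_{A_u^{s+1}}$. Hence

$$\mathrm E\langle K'y^s-b_Z,\ y^{s+1}-y\rangle=0 .$$

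Using this identity, the convexity of $\Pi_Z$, (6) and (8), we obtain

$$\begin{aligned}\mathrm E\,\Pi_Z(y^s)-\mathrm E\,\Pi_Z(y)&\le2\,\mathrm E\langle Ky^s-b_Z,\ y^s-y\rangle\\&=2\,\mathrm E\langle Ky^s-b_Z,\ y^s-y^{s+1}\rangle+2\,\mathrm E\langle(K-K')y^s,\ y^{s+1}-y\rangle\\&\le2\beta\sqrt{d_s\,\mathrm E\,\Pi_Z(y^s)}+2\zeta n\\&\le\tfrac12\mathrm E\,\Pi_Z(y^s)+2\beta^2d_s+2\zeta n .\end{aligned}$$

Let $s_0=\lceil\beta^2/\zeta\rceil$, and fix $s<s_0$ with $d_s\le n/s_0$. Then $\mathrm E\,\Pi_Z(y^s)\le2\,\mathrm E\,\Pi_Z(y)+8\zeta n$. With (7), this yields

$$\mathrm E\Big[\operatorname{cost}(c,y^s)+\frac\Theta2\Pi_Z(y^s)\Big]\le\mathrm E[z]+\frac n2.\tag{9}$$

Every $A_u^s$ has at most $\alpha=(qp+1)^{s_0}$ elements, which is polylogarithmic in Δ.

*A fresh index.* Write $y_u^s=\xi_u(Z,c|_{A_u^s})$. On arguments of probability zero, let $\xi_u$ be any distribution on $D(u)$. We compare the left side of (9) with the same expression for a uniform index $Z'$ independent of c, using the same functions $\xi_u$.

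Let I denote mutual information and H entropy. The indices $j_i$ are independent, and Z is independent of ι. So every fixed $A\subseteq U$ satisfies

$$I(Z;c|_A)\le I(Z;c|_A\mid\iota)=\frac1t\sum_iI(j_i;c|_A)\le\frac{H(c|_A)}t\le\frac{|A|\ln q}t .$$

Let $\tau_A(j)$ be the total variation distance between the law of $c|_A$ and its law given $Z=j$. If $|A|\le2\alpha$, Pinsker's inequality gives $\mathrm E_j\tau_A(j)^2\le\tau^2$, where $\tau^2=\alpha\ln q/t$.

Fix the value j of the index. By (5), the expression in (9) is a term independent of c plus a linear combination of the functions

$$\xi_u(a)\,|a-c_u|^2/(8g^2),\qquad\xi_u(a),\qquad\xi_u(a)\,\xi_{u'}(a').$$

Each takes values in $[0,1]$ and depends on a fixed set of at most $2\alpha$ centers. By the Cauchy–Schwarz inequality in j, replacing Z by $Z'$ changes the expectation by at most

$$\tau\Big(8g^2qn+\Theta\sqrt{qn\,\mathrm E_j\|b_j\|^2}+\frac\Theta2\Lambda qn\Big).$$

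We have $\|b_j\|\le\beta\|F_j\|\le\beta\|f_j^*\|$. By Lemma 1, the change is thus at most a constant times $\tau\Lambda n$. This is at most $n/2$ once t exceeds a suitable constant times $\alpha\Lambda^2$. Together with (9), this proves the proposition. □

## 4. Solving a Sampled Problem

In this section, we use planarity to approximate SUB in time $2^{(t\log\Delta)^{\mathrm O(1)}}$.

Let Γ be the planar dual of the grid graph, and let o be the outer face. A *height function* is a function h on the vertices of Γ with $h(o)=0$. We write $dh(e)$ for its value to the left of the directed edge e minus its value to the right. The circulations are exactly the flows $dh$. Therefore

$$\Pi_j(x)=\min_h\|F_j+dh-Jx\|^2.\tag{10}$$

We also use vector-valued height functions, whose energy is the sum of the energies of their coordinates.

### 4.1. Separators with Light Neighborhoods

**Proposition 5** (Demaine–Fomin–Hajiaghayi–Thilikos [9])**.** *If every vertex of a planar graph is within $r\ge1$ edges of one of m given vertices, then the graph has treewidth $\mathrm O(r\sqrt m)$.*

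The next lemma measures distances relative to the radius at which balls become heavy, in the spirit of the conformal changes of metric in [14].

**Lemma 6.** *Consider a connected planar graph with positive edge lengths whose sum is at most $L\ge2$ times their minimum. Suppose its vertices have nonnegative weights with total in $[1,2]$. Let R be a vertex set and $m\ge1$. There are at most $b=\mathrm O(\sqrt m\log L)$ vertices $z_i$ and radii $r_i\ge0$ such that:*

(a) *the open ball of radius $r_i$ about $z_i$ has weight less than $1/m$;*

(b) *after deleting the closed balls of radius $r_i/2$ about the $z_i$, each component contains at most $|R|/2$ vertices of R.*

*Proof.* Let $r(z)$ be the least radius for which the closed ball about z has weight at least $1/m$. Scan these balls in order of increasing radius, keeping each one that is disjoint from those already kept. At most $2m$ balls are kept. The distance $\operatorname{dep}(z)$ from z to the nearest kept center is at most $2r(z)$.

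Take a shortest path forest rooted at the kept centers. Group the other vertices into bands $(5/4)^i\le\operatorname{dep}<(5/4)^{i+1}$; there are $\mathrm O(\log L)$ nonempty bands. A *piece* is either a root or a component of the forest restricted to one band. Give a piece with top vertex z the center z and the radius $\operatorname{dep}(z)/2\le r(z)$. Then (a) holds, and the piece lies within half this radius of z.

Contract the pieces. In the resulting planar graph, every vertex is within $\mathrm O(\log L)$ edges of a root. Proposition 5 gives a tree decomposition of width $\mathrm O(\sqrt m\log L)$. Some bag is a balanced separator with respect to R, and its pieces satisfy (b). □

We find such a separator by trying all sets of at most b pieces.

### 4.2. Dissections

The *footprint* of $u\in U$ is the set of inner faces with a corner in $D(u)$. It is connected in Γ and has $\mathrm O(g^2)$ elements. Let $\phi(z)$ be the number of hub points whose footprint contains z, and put $\Phi=\sum_z\phi(z)=\mathrm O(g^2n)$.

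A *dissection of width r* is a rooted tree of *regions*, whose root is the set of all inner faces. Each region R has

- a separator $\gamma_R\subseteq R$;
- a set $X_R\subseteq\gamma_R$ of at most r *exceptional* faces;
- a subspace $B_R\subseteq\mathbb R^{\gamma_R}$ of dimension at most r.

The children of R are the components of $R\setminus\gamma_R$, and each must have size at most $|R|/2$. Thus the depth is $\mathrm O(\log\Delta)$, and the separators partition the inner faces.

A height function is *admissible* if its restriction to each $\gamma_R$ lies in $B_R$. A hub point is *lost* if its footprint contains a non-exceptional face. In the next lemma, we take δ with $\Delta^{-1}\le\delta\le1$; enlarging Δ if necessary, this covers the value used later.

**Lemma 7.** *Given a nonzero rational vector-valued height function H, we can compute a dissection of width $(\delta^{-1}\log\Delta)^{\mathrm O(1)}$ with at most $\delta\Phi$ lost points and the following property. Some $H'$ with admissible coordinates satisfies $\|d(H-H')\|\le\delta\|dH\|$. The running time is $2^{(\delta^{-1}\log\Delta)^{\mathrm O(1)}}$ times a polynomial in the size of H.*

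*Proof.* We build the tree one level at a time and modify H at each level. At the start of a level, choose rational edge lengths with

$$\max\{|dH(e)|,\ell_0\}\le\ell(e)\le2|dH(e)|+\ell_0 .$$

Here $\ell_0$ is $\|dH\|$ divided by a polynomial in Δ, small enough that $\sum_e\ell(e)^2/\rho(e)=\mathrm O(\|dH\|^2)$. This is possible because $\Delta^{-\mathrm O(1)}\le\rho(e)\le n$. For the same reason, the parameter L of Lemma 6 is polynomial in Δ.

For a region R of this level, put

$$\omega(z)=\sum_{e\ni z}\ell(e)^2/\rho(e),\qquad\omega(R)=\sum_{z\in R}\omega(z),\qquad\phi(R)=\sum_{z\in R}\phi(z).$$

Give $z\in R$ the weight $\omega(z)/\omega(R)+\phi(z)/\phi(R)$, omitting the second term if $\phi(R)=0$. Give all other vertices weight zero, and apply Lemma 6 to Γ with a parameter m to be chosen below.

Let $\gamma_R$ be the part of R covered by the closed balls in (b). Let $X_R$ consist of the $z_i\in R$ with $r_i=0$. The other vertices of $\gamma_R$ lie in the open balls, so their total φ-value is at most $(b/m)\phi(R)$.

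Let $Y_R$ be spanned by the vectors $H(z_i)$ together with the space Y of the parent region, if there is one. Its dimension is $\mathrm O(b\log\Delta)$. We maintain the invariant that H takes values in $Y_{R'}$ on $\gamma_{R'}$ for every completed region $R'$.

Let $T(z)$ be the component of $H(z)$ orthogonal to $Y_R$. The map T is 1-Lipschitz for the lengths ℓ. It vanishes at each $z_i$ and, by the invariant, at each neighbor of R outside R. Define

$$\chi(z)=\min\Big\{1,\ \max_{i:\,r_i>0}2\big(1-\operatorname{dist}_\ell(z,z_i)/r_i\big)_+\Big\},$$

where an empty maximum is zero. Replace H by $H-\chi T$ on R. The new values on $\gamma_R$ lie in $Y_R$, and they never change again. We may therefore take

$$B_R=\big\{(\langle H(z),y\rangle)_{z\in\gamma_R}:y\in Y_R\big\},$$

which contains the restriction of every coordinate of H.

It remains to bound the change. Consider an edge $e=zz'$ with $\chi(z)\ge\chi(z')$ and $\chi(z)>0$, and let i attain the maximum at z. Then $|T(z)|\le r_i$ and $\chi(z)-\chi(z')\le2\ell(e)/r_i$. Hence $|d(\chi T)(e)|\le3\ell(e)$.

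The modification affects only edges with an endpoint in R that lies in an open ball. Its energy is thus at most $9(b/m)\omega(R)$. Different regions of one level affect disjoint edge sets. So the whole level changes H by $\mathrm O(\sqrt{b/m})\,\|dH\|$ in norm, and it loses at most $(b/m)\Phi$ points.

There are $\mathrm O(\log\Delta)$ levels, and $b/m=\mathrm O(m^{-1/2}\log\Delta)$. A suitable $m=(\delta^{-1}\log\Delta)^{\mathrm O(1)}$ gives both bounds. All operations are rational. Each level multiplies the bit lengths by at most a polynomial in Δ and the number of coordinates, which stays within the stated time. □

The height functions that we need depend on $\mathcal Q^*$ and are unknown. We handle this with matrix multiplicative weights [3].

**Lemma 8.** *In time $2^{(\delta^{-1}\log\Delta)^{\mathrm O(1)}}$, we can compute $\lceil\delta^{-2}\rceil$ dissections with the width and loss bounds of Lemma 7 and the following property. For any height functions $h_1,\dots,h_t$, one of the dissections has admissible functions $h_i'$ with $\|dh_i'\|\le\|dh_i\|$ and*

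$$\sum_i\|d(h_i-h_i')\|^2=\mathrm O(\delta^2\log\Delta)\sum_i\|dh_i\|^2 .$$

*Proof.* Equip the space of height functions with the energy inner product. Its dimension is at most $\Delta^2$. Start with the operator $A=0$, and repeat the following step $\lceil\delta^{-2}\rceil$ times.

Form the vector-valued function whose coordinates are the images of an orthonormal basis under $e^{A/2}$. Its energy is $\operatorname{tr}e^A$. Apply Lemma 7 to a rational approximation with relative error at most δ. Let Q be the orthogonal projection whose kernel is the resulting admissible space, and replace A by $A+Q$.

Lemma 7 gives $\operatorname{tr}(Qe^A)\le9\delta^2\operatorname{tr}e^A$. By the Golden–Thompson inequality,

$$\operatorname{tr}e^{A+Q}\le\operatorname{tr}e^A+(e-1)\operatorname{tr}(Qe^A)\le(1+18\delta^2)\operatorname{tr}e^A .$$

At the end, $\operatorname{tr}e^A=\mathrm O(\Delta^2)$, and so $\|A\|=\mathrm O(\log\Delta)$. The average of the projections Q therefore has norm $\mathrm O(\delta^2\log\Delta)$. Choose the Q minimizing $\sum_i\|d(Qh_i)\|^2$, and set $h_i'=h_i-Qh_i$. □

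### 4.3. Recursion

The *label* of a hub point consists of its center and its t proposed partners. The label is *trivial* if they all equal the point itself. A trivial label contributes neither cost nor flow. Hub points at the same location are interchangeable, so their labels are described by $\mathrm O(tq^2)$ integers in $[0,n]$. These count, for each i, how often each pair of a center and an i-th partner occurs.

We take $\delta=1/(C_1\log\Delta)$ for a large constant $C_1$. For each space $B_R$, we fix a net of accuracy $\Delta^{-C_1}$ in the maximum norm for the vectors of $B_R$ with entries bounded by $\Delta^{C_1}$. An orthogonal basis yields such a net with $\Delta^{\mathrm O(r)}$ elements, where r is the width.

**Procedure 9.**

**Input:** Indices $j_1,\dots,j_t$.
**Output:** A feasible solution of $\mathrm{SUB}(j_1,\dots,j_t)$.

**Step 1:** Compute the dissections of Lemma 8.

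**Step 2:** For each dissection, give the lost points trivial labels. Minimize

$$\frac1t\sum_i\big(\operatorname{cost}(c,x^i)+\Theta\|F_{j_i}+dh_i-Jx^i\|^2\big)\tag{11}$$

over the remaining labels and over all height functions $h_i$ whose restrictions to the separators lie in the nets.

**Step 3:** Return the best labels found.

**Proposition 10.** *Procedure 9 runs in time $2^{(t\log\Delta)^{\mathrm O(1)}}$. For independent uniform indices, the expected objective value of its output is at most $n(\sigma^*+\mathrm O(1))^2$.*

*Proof.* We execute Step 2 recursively from the root. At a region R, we enumerate the t height vectors on $\gamma_R$. We also enumerate the labels at all unfixed locations whose footprint meets $\gamma_R$. These locations are not lost, so their footprints meet $X_R$, and there are $\mathrm O(g^2r)$ of them.

Footprints are connected, so each footprint that is still unfixed lies in a single child. The term of (11) for an edge involves only the heights of its two faces and labels whose footprints contain its inner faces. The children can therefore be solved independently. Each call makes $\Delta^{\mathrm O(tr)}$ recursive calls, and the depth is $\mathrm O(\log\Delta)$. This proves the time bound.

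For the value, write $f_{j_i}^*=F_{j_i}+dh_i$. Since $F_{j_i}$ is orthogonal to all circulations, $\|dh_i\|\le\|f_{j_i}^*\|$. Take the dissection and the functions $h_i'$ from Lemma 8. Their values are polynomially bounded by (3) and (4). For large $C_1$, rounding them to the nets changes each flow by energy at most $1/(8\Theta)$.

Use the labels of Lemma 1, made trivial at the lost points. This does not increase the cost. By (3) and (4), it changes each $Jx_{j_i}^*$ by a flow of energy $\mathrm O(g^{11/2}\delta\Phi)$.

The flow in the i-th term of (11) is now a sum of four flows: $f_{j_i}^*-Jx_{j_i}^*$, the flow $d(h_i'-h_i)$, the rounding error, and the change at the lost points. For large $C_1$, the value of (11) is consequently at most

$$\frac1t\sum_i\Big(\operatorname{cost}(c^*,x_{j_i}^*)+4\Theta\|f_{j_i}^*-Jx_{j_i}^*\|^2+M^{-6}\|f_{j_i}^*\|^2\Big)+n .$$

By (10), this also bounds the objective value of the output. Taking expectations and applying Lemma 1 completes the proof. □

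## 5. Approximation Algorithm

In this section, we assemble the algorithm. The sample is small enough that we can try all of its outcomes.

**Algorithm 11.**

**Input:** Sets $V_1,\dots,V_k\subseteq\mathbb Q^2$ with n points each.
**Output:** An assignment.

**Step 1:** Compute $\mathcal Q_0$ and the grid instance of Section 2.1. Put $t=\lceil C_0(\log\Delta)^{C_0}\rceil$.

**Step 2:** For each choice of the hub and each $(j_1,\dots,j_t)\in\{1,\dots,k\}^t$, run Procedure 9 and keep its centers.

**Step 3:** For each list of centers, match every $V_j$ to it optimally, obtaining an assignment.

**Step 4:** Among these assignments and $\mathcal Q_0$, return one of least weight in the original instance.

We now state the main result.

**Theorem 12.** *Fix $\kappa\ge1$ and $\varepsilon>0$. For any k and any n-sets $V_1,\dots,V_k\subseteq\mathbb Q^2$, Algorithm 11 returns an assignment of weight at most $(1+\varepsilon)w(\mathcal Q^*)$ for every κ-regular assignment $\mathcal Q^*$, after its accuracy parameter is divided by an absolute constant. It is deterministic and runs in time $2^{(\log nk)^C}$ times a polynomial in the input size, where C depends only on κ and ε.*

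*Proof.* There are $k^{t+1}$ calls of Procedure 9, and t is polylogarithmic in $nk$. The time bound follows from Proposition 10.

Take the hub specified in Section 2.1 and a uniformly random sample. By Propositions 4 and 10, the returned centers satisfy

$$\mathrm E\Big[\mathrm E_j\min_x\Big(\operatorname{cost}(c,x)+\frac\Theta2\Pi_j(x)\Big)\Big]\le n(\sigma^*+\mathrm O(1))^2 .$$

At least one of the enumerated samples meets this bound. Since $\sigma^*\le M$, Lemma 2 gives $\operatorname{val}(c)\le\sigma^*+\mathrm O(1)$ for its centers.

For small ε, the resulting assignment has no clique spanning a shrunken gap. It therefore satisfies (1) in the rescaled original instance. There $\sigma_2(\mathcal Q^*)\ge1/\varepsilon$, so its weight is at most $(1+\mathrm O(\varepsilon))w(\mathcal Q^*)$. □

## Appendix

### A. Examples of Regular Assignments

In the Gaussian model of [13], each of n objects produces k independent reports with identity covariance. Let $d=2$ and $k\ge2$, and place the objects arbitrarily. In the true assignment, every residual $v-c(v)$ has distribution $\mathrm N(0,(1-1/k)I)$, and different objects are independent. A standard planar Gaussian vector G has $\mathrm E|G|^2=2$ and $\mathrm E|G|^6=48$. By Chebyshev's inequality, $\sigma_6/\sigma_2$ tends to $6^{1/6}<1.35$ in probability as $n\to\infty$, uniformly in k and in the positions. Thus the true assignment is, with high probability, among those with which Theorem 12 competes for $\kappa=2$. We do not claim that the maximum likelihood assignment is always regular.

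In the yes-instances of the NP-hardness proof in [13], an optimal assignment has only cliques of weight 0 or 2, and at least three quarters of them have weight 2. Hence $\sigma_2^2\ge1/6$, while every residual has length at most $2/3$. This assignment is 2-regular. So the guarantee of Theorem 12 with $\varepsilon=0$ is NP-hard to achieve.

### B. Hardness in Three Dimensions

In this section, we show that Theorem 12 is specific to the plane. As in [6, 13], we connect distant parts of the construction by chains of points.

**Proposition 13** (Petrank [16])**.** *There are constants B and $\gamma>0$ for which the following is NP-hard. Given a 3-dimensional matching instance with three classes of m elements, each element lying in at most B triples, distinguish the case of a perfect matching from the case where every matching has at most $(1-\gamma)m$ triples.*

**Theorem 14.** *There are constants κ and $\varepsilon>0$ such that, for $k=d=3$, it is NP-hard to find an assignment of weight at most $1+\varepsilon$ times that of every κ-regular assignment.*

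*Proof.* Number the elements and the triples from 1. Let p be their total number, which we may assume is large, and put $L=p^8$ and $S=p^5$. We identify the three classes with the three point sets and call them colors.

For element i, place one point of its color at $(iS,0,0)$. For each triple τ containing i, build a *wire* $(i,\tau)$ by placing one point of every color at each of the sites

$$\big(iS(1-z/L),\ \tau Sz/L,\ z\big),\qquad z=1,\dots,L-1 .$$

Each color has $n\le3BmL+m$ points. Consecutive sites are at distance $1+o(1)$. A wire point at height z is at distance at least $S(1-z/L)/2$ from the wires of other elements, and at least $Sz/(2L)$ from the wires of other triples.

Suppose a perfect matching exists. On each wire of a matched triple, the points of the element's color join the next site above, starting with the element's own point. The three points left over at height $L-1$ are within distance 1 of each other and form a clique. All other sites form cliques of weight zero. The total weight is $(6+o(1))mL$, and every residual has length at most 2. This assignment is κ-regular for some κ depending only on B.

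Conversely, fix a small $\theta<\gamma/20$, and take any assignment of weight at most $6(1+\theta)mL$. Every clique has diameter $\mathrm O(\sqrt{mL})=o(S)$. Hence a clique with a point at a height between $\theta L/2$ and $(1-\theta/2)L$ lies on one wire. Likewise, a clique with a point in the lower half involves only one element, and a clique with a point in the upper half involves only one triple.

For a wire e and an integer $z\in[\theta L,(1-\theta)L]$, consider the cliques of e that straddle height $z+1/2$. Count by color their points below that height, obtaining $\varphi_e\in\mathbb Z^3/\mathbb Z(1,1,1)$. Every site and every clique has one point of each color, so $\varphi_e$ does not depend on z. The same counting shows that $\varphi_e$ sums to the unit vector of an element's color over the wires of that element. It sums to zero over the wires of a triple.

Call e *active* if $\varphi_e\ne0$. A clique straddling h half-integer heights has weight at least $2h$. Each active wire therefore costs at least $2((1-2\theta)L-1)$, and there are at most $3m(1+4\theta)$ active wires.

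Every element has an active wire. So at most $12\theta m$ elements have more than one, and together they have at most $24\theta m$ active wires. Discard the triples of these wires, as well as the triples with no active wire.

In a remaining triple, each active wire is the only active wire of its element and carries that element's unit vector. These vectors sum to zero, so all three wires are active. The remaining triples are therefore disjoint. They miss at most $12\theta m+2\cdot24\theta m$ elements, and so they form a matching of size at least $(1-20\theta)m>(1-\gamma)m$. Taking $\varepsilon=\theta/2$ proves the theorem. □
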